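# BEST-ARM IDENTIFICATION WITH THE LASSO: EXACT ASYMPTOTICS AND A HIGH-DIMENSIONAL PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability of false selection when the best of $K$ systems with $d$ features is chosen by the LASSO after static sampling. For fixed $K$ and $d$, Ahn, Shin, and Zheng (2024) expressed its decay rate as a bilevel program. We strengthen this result in two ways. For polyhedral parameter sets and regular light-tailed noise, we determine the probability up to a factor $1+o(1)$ whenever its rate is positive and finite. For normal noise, a fixed number $s$ of relevant features, and many independent normal irrelevant features, we evaluate the rate as $K$, $d$, and the budget grow together, with $\log d=O(K)$. Under equal allocation, a gap condition, and orthonormal relevant features with coefficients of equal magnitude, the rate has a closed form. It yields the best regularization parameter and a phase transition at $K=2s\log d$.

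## 1 INTRODUCTION

We consider a decision maker who draws $T$ noisy samples and must then name the system with the largest mean payoff among $K$ candidates. Each mean is a linear function of $d$ known features, with unknown coefficients. A procedure is judged by its probability of false selection, usually through the exponential rate at which that probability decays (Glynn and Juneja 2004).

If the feature vectors are linearly independent, least squares simply returns the sample means, and the features are of no help. Ahn, Shin, and Zheng (2024), henceforth ASZ, therefore proposed selecting with the LASSO (Tibshirani 1996), keeping its regularization parameter $\lambda$ fixed as $T$ grows. Their main theorem describes the decay rate under a static allocation as the value of a bilevel program in $d$ variables.

Three questions remain. The theorem determines only the logarithm of the probability. It holds $K$ and $d$ fixed and leaves the rate implicit, so it does not say whether regularization still helps when the dimension is large. Finally, it does not identify the best $\lambda$, for which ASZ suggest a geometric rule without proof.

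We take up these questions in order. First, we show that the probability equals $(C+o(1))T^{-p/2}e^{-\gamma T}$ and give formulas for $C$ and $p$ (Theorem 1). This requires a polyhedral parameter set, regular light-tailed noise, and $0<\gamma<\infty$, but no rank condition. An example shows that compactness of the parameter set, which ASZ assume, is not enough even for the logarithmic limit.

Second, we let $K$, $d$, and $T$ grow together (Theorem 2). Here the noise and the irrelevant features are normal, the number $s$ of relevant features is fixed, and the allocation is either equal with $\log d=O(K)$ or sufficiently diffuse. For $T\lambda^2\gg\log d$, the rate is asymptotically the smaller of two quantities, each defined by an $s$-dimensional problem.

Third, we solve these problems when the relevant features are asymptotically orthonormal, their coefficients have equal magnitude, and a gap condition holds (Corollary 1). This gives a formula for $\lambda$ and, under equal allocation, a transition at $K=2s\log d$. In the same setting, the rule of ASZ moves $\lambda$ in the wrong direction (Proposition 1).

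In the selection literature, Shi et al. (2024) refine the large deviations approximation for sample means in the manner of Bahadur and Rao (1960). We use the same change of measure, taken at dominating points (Ney 1983). That corners alter the polynomial factor is known for Gaussian vectors (Hashorva and Hüsler 2003). For sparse linear bandits, Yavas and Tan (2024) bound the error of a two-phase adaptive method with an exponent free of $d$, but do not determine the exact exponent. Goldberger (2026) and Li and Wan (2026) establish limits on adaptive policies that target the best static rate. Our results concern static policies.

In the LASSO literature, the polyhedral description of the fit is developed by Tibshirani and Taylor (2012). The threshold $2s\log d$ is that of Wainwright (2009) for support recovery, and our upper bound uses the dual certificate argument found there and in Fuchs (2005). Ji and Jin (2012) and Ke and Wang (2022) compute variable-selection exponents for rare and weak signals. Bartolucci et al. (2026) study large deviations of the training loss by the replica method. Recovering the support is not necessary for naming the best system, so these results do not give our lower bound. To our knowledge, that bound and the exponent above the threshold are new.

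Section 2 sets up the problem, and Section 3 explains the roles of the parameter set and the dimension. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 PROBLEM FORMULATION

We write $e_k$ for the $k$-th coordinate vector, $x_+=\max\{x,0\}$, and $\chi^2_m$ for a chi-squared variable with $m$ degrees of freedom. Polyhedra are closed and convex, and may be unbounded.

### 2.1 Model Preliminaries

System $k$ has a feature vector $x_k\in\mathbb R^d$ and mean $\mu_k=x_k^\top\theta_0$, where $\theta_0\in\Theta$. System 1 is the unique best. Samples are independent. The noise of system $k$ has mean zero and a cumulant generating function $\varphi_k$ that is finite near the origin. Let $X=(x_1,\dots,x_K)$, and let $a_j=(x_{1j},\dots,x_{Kj})^\top\in\mathbb R^K$ list the values of feature $j$.

A static policy takes $\alpha_kT$ samples from system $k$, where $\alpha_k>0$ and $\sum_k\alpha_k=1$. Like ASZ, we disregard rounding; formally, $T$ runs over budgets for which every $\alpha_kT$ is an integer. The vector of sample means is $\bar y$.

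We equip $\mathbb R^K$ with the inner product $\langle u,v\rangle=\sum_k\alpha_ku_kv_k$ and its norm $|\cdot|$. The orthogonal projection onto a subspace $W$ is $\Pi_W$. With $c_k=e_k/\alpha_k-e_1/\alpha_1$, we have $\langle c_k,v\rangle=v_k-v_1$.

### 2.2 LASSO Estimation

For closed convex $\Theta$, the LASSO predicts the means by $F(\bar y)$, where
$$F(y)=X^\top\hat\theta,\qquad \hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\tfrac12|y-X^\top\theta|^2+\lambda\|\theta\|_1\Big\}.$$
If $\Theta$ is a polyhedron, $F$ is the proximal map of the polyhedral convex function $v\mapsto\min\{\lambda\|\theta\|_1:\theta\in\Theta,\ X^\top\theta=v\}$. It is therefore single-valued and piecewise affine (Rockafellar and Wets 1998, Proposition 12.30), and
$$|F(y)-F(y')|^2\le\langle F(y)-F(y'),\,y-y'\rangle. \tag{1}$$
In particular, both the fit $F(y)$ and the residual $y-F(y)$ are 1-Lipschitz.

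If $\Theta=\mathbb R^d$, then $\hat\theta$ is optimal exactly when the residual $u=y-X^\top\hat\theta$ satisfies
$$|\langle a_j,u\rangle|\le\lambda\ \text{ for all }j,\qquad \langle a_j,u\rangle=\lambda\operatorname{sgn}\hat\theta_j\ \text{ if }\hat\theta_j\ne0. \tag{2}$$

### 2.3 Main Problem

Let $Y_{\rm FS}=\{v:v_k\ge v_1\text{ for some }k\ge2\}$. The false-selection zone is $Z=F^{-1}(Y_{\rm FS})$, and we study $P_T(\lambda)=\mathsf P(\bar y\in Z)$. With $\varphi_k^*$ denoting the convex conjugate, define
$$J(y)=\sum_k\alpha_k\varphi_k^*(y_k-\mu_k),\qquad\gamma(\lambda)=\inf_{y\in Z}J(y).$$

This is the rate $\gamma(\alpha,\lambda)$ of ASZ. Indeed, the fit depends on $y$ only through $z=\sum_k\alpha_k(y_k-\mu_k)x_k$, and minimizing $J$ for given $z$ gives their function $\Lambda^*(z;\alpha)$. Their Theorem 1 asserts that $T^{-1}\log P_T(\lambda)\to-\gamma(\lambda)$ when $\Theta$ is compact and $X$ has full column rank.

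## 3 IMPACT OF THE PARAMETER SET AND THE DIMENSION

The large deviations lower bound sees only the interior of $Z$, so the shape of $\Theta$ matters.

**Example 1** Take $K=d=2$, $X=I$, equal allocation, and standard normal noise. Let $\Theta$ be the closed disc of radius $\sqrt2$ centered at $\theta_0=(4,2)$. The disc lies in the positive quadrant, so $F(y)$ is the projection of $y-2\lambda(1,1)$ onto it. The disc meets $Y_{\rm FS}$ only at $(3,3)$, so $Z$ is a ray. Hence $P_T(\lambda)=0$ for all $T$ and $\lambda$, although $\gamma(\lambda)<\infty$.

The dimension has a different effect, which we describe informally here and prove in Theorem 2. Among many independent irrelevant features, some favor a rival over the best system by an amount of order $\sqrt{\log d}$. Once noise pushes such a feature into the model, a very small coefficient reverses the ranking. A false discovery thus becomes a false selection at almost no additional cost. Raising $\lambda$ makes false discoveries rarer, but it also shrinks the relevant coefficients. The cheaper of these two ways to fail determines the rate.

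## 4 MAIN RESULTS

### 4.1 Exact Asymptotics in Fixed Dimension

The degeneracy in Example 1 cannot occur for a polyhedral parameter set.

**Lemma 1** *Let $\Theta$ be a polyhedron. For every $X$ and $\lambda\ge0$, the zone $Z$ is a finite union of $K$-dimensional polyhedra $Z_i$ with disjoint interiors.*

Call $Z_i$ *dominant* if $\min_{Z_i}J=\gamma(\lambda)$. Under the hypotheses of part (ii) below, a dominant piece has a unique minimizer $y^i$. Let $Q_i$ be the tangent cone of $Z_i$ at $y^i$, and set
$$\eta_i=\nabla J(y^i),\qquad E_i=\{h\in Q_i:\eta_i^\top h=0\},\qquad p_i=K-\dim E_i .$$
Let $Q_i'$ be the projection of $Q_i$ onto the orthogonal complement of $E_i$. Let $\phi_i$ be the centered normal density with covariance $\nabla^2J(y^i)^{-1}$, and put
$$C_i=\int_{E_i}\phi_i(l)\,dl\int_{Q_i'}e^{-\eta_i^\top h}\,dh .$$
The projection and the measures in this definition are Euclidean, and an integral over $\{0\}$ means evaluation at $0$.

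**Theorem 1** *Let $\Theta$ be a polyhedron, and let $X$ and $\lambda\ge0$ be arbitrary. Write $\gamma=\gamma(\lambda)$.*

*(i) If $\gamma=\infty$, or if $\gamma$ is attained in the interior of $\{J<\infty\}$, then $T^{-1}\log P_T(\lambda)\to-\gamma$. One of these conditions always holds if each noise distribution is atomless or unbounded in both directions.*

*(ii) Suppose that each noise distribution has a bounded density, each set $\{\varphi_k<\infty\}$ is open, and $0<\gamma<\infty$. Then*
$$P_T(\lambda)=(C+o(1))\,T^{-p/2}e^{-\gamma T}.$$
*Here $p\ge1$ is the smallest $p_i$ among dominant pieces, and $C\in(0,\infty)$ is the sum of $C_i$ over the dominant pieces with $p_i=p$.*

Part (ii) covers normal, Laplace, centered exponential, and uniform noise. For sample means the polynomial factor is $T^{-1/2}$, whereas for the LASSO every $p\in\{1,\dots,K\}$ occurs.

**Example 2** Take standard normal noise, equal allocation, $d=K$, $\Theta=\mathbb R^d$, and $\lambda=1/K$. Let $a_1=e_1$ and $a_j=e_1+e_j/2$ for $j\ge2$. For $y$ near $e_1$, condition (2) forces $\hat\theta\ge0$, so a false selection occurs only if $\hat\theta=0$. Near $e_1$, therefore, $Z=\{y:a_j^\top y\le1\text{ for all }j\}$. If $\mu=e_1+\delta(a_1+\dots+a_m)$ with $\delta>0$ small, then $e_1$ is the only minimizer of $J$ on $Z$, and $p=m$.

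### 4.2 Decay Rate in Growing Dimension

We now consider a sequence of problems with $d\to\infty$, in which $K$, $\alpha$, and $\theta_0$ may depend on $d$.

**Assumption 1** The noise is standard normal and $\Theta=\mathbb R^d$. The vector $\theta_0$ is deterministic and supported in $S=\{1,\dots,s\}$, with $s$ fixed. In addition:

1. The vectors $a_1,\dots,a_s$ are deterministic, and their entries are uniformly $o(\sqrt{\log d})$. The eigenvalues of $\Sigma=(\langle a_i,a_j\rangle)_{i,j\le s}$ stay in a compact subset of $(0,\infty)$.
2. The entries of $a_{s+1},\dots,a_d$ are independent standard normal variables.
3. The allocation is deterministic. Either (a) $\max_k\alpha_k\log d\to0$, in which case we set $\beta=0$, or (b) $\alpha_k=1/K$ and $(\log d)/K\to\beta\in(0,\infty)$.

The features are drawn once and are known, so $P_T$ and $\gamma$ are conditional on them. "With high probability" means with probability tending to one over this draw.

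Let $U=\operatorname{span}(a_1,\dots,a_s)$. Write $F^S$, $P_T^S$, and $\gamma^S$ for the fit, the probability of false selection, and its rate when the LASSO is given only the relevant features. Least squares on these features has the oracle rate
$$\gamma^{\rm or}=\min_{k\ge2}\frac{(\mu_1-\mu_k)^2}{2|\Pi_Uc_k|^2}. \tag{3}$$
For $y\in U$, let $q(y)=|y-F^S(y)|/\lambda$. With $\psi(\rho)=\rho-1-\log\rho$, define
$$\kappa_\beta(q)=\min\Big\{\frac{(1-gq)_+}{\sqrt\rho}:\ g\ge0,\ \rho>0,\ g^2+\psi(\rho)\le2\beta\Big\},$$
$$\gamma^{\rm fd}(\lambda)=\min_{w\in U}\tfrac12\big\{|w|^2+\lambda^2\kappa_\beta(q(\mu+w))^2\big\}.$$

The function $\kappa_\beta$ is continuous, nonincreasing, and at most one. It vanishes exactly when $2\beta q^2\ge1$, and $\kappa_0\equiv1$. One may read $\gamma^{\rm fd}$ as the cost of a false discovery.

**Theorem 2** *Let Assumption 1 hold, and fix any sequence $M_d\to\infty$. There is a sequence $\epsilon_d\to0$ such that, with high probability, the following bounds hold simultaneously for all $\lambda>0$ and all $T$ with $T\lambda^2\ge M_d\log d$:*
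$$\Big|-\frac1T\log P_T(\lambda)-\min\Big\{-\frac1T\log P^S_T(\lambda),\ \gamma^{\rm fd}(\lambda)\Big\}\Big|\le\epsilon_d(\lambda^2+\gamma^{\rm or}), \tag{4}$$
$$|P_T(\lambda)-P_T^S(\lambda)|\le\exp\{-T(\gamma^{\rm fd}(\lambda)-\epsilon_d\lambda^2)\}. \tag{5}$$
*In particular, uniformly over $\lambda>0$,*
$$\gamma(\lambda)=\min\{\gamma^S(\lambda),\gamma^{\rm fd}(\lambda)\}+o(\lambda^2+\gamma^{\rm or}).$$

The $d$-dimensional bilevel program is thus replaced by two problems in $s$ variables. The irrelevant features enter only through $\beta$. The result applies as soon as $T\lambda^2\gg\log d$, so $T$ need not tend to infinity first. If the first term of the minimum in (4) is below the second by a fixed positive multiple of $\lambda^2$, then (5) gives $P_T/P_T^S\to1$.

### 4.3 Choice of Regularization Parameter

**A Closed Form.** Let $x_{k,S}$ collect the relevant features of system $k$. Define
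$$r=\min_{k\ge2}\frac{\mu_1-\mu_k}{\|x_{k,S}-x_{1,S}\|_2},\qquad\kappa=\kappa_\beta(\sqrt s).$$

**Corollary 1** *In addition to Assumption 1, suppose that $\Sigma\to I$, that $|\theta_{0,i}|=b$ for all $i\in S$, and that $r\le b$. With high probability, uniformly over the range of $(\lambda,T)$ in Theorem 2,*
$$\sqrt{-\tfrac2T\log P_T(\lambda)}=\min\{(1-\lambda/b)_+\,r,\ \kappa\lambda\}+o(\lambda+r). \tag{6}$$
*The same formula holds for $\sqrt{2\gamma(\lambda)}$, with the following consequences.*

*(i) If $2s\beta<1$, then $\kappa>0$, and $\lambda^*=br/(\kappa b+r)$ satisfies*
$$\gamma(\lambda^*)=\frac{1+o(1)}{2}\Big(\frac1r+\frac1{\kappa b}\Big)^{-2},\qquad\sup_{\lambda>0}\gamma(\lambda)=\gamma(\lambda^*)+o(b^2).$$

*(ii) If $2s\beta\ge1$, then $\sup_{\lambda>0}\gamma(\lambda)=o(b^2)$.*

When $r/b$ stays away from zero, $\lambda^*$ is asymptotically optimal in case (i). Under equal allocation, the best rate is then of order $b^2$ above $K=2s\log d$ and of smaller order below it.

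For instance, take $s=1$, $\theta_{0,1}=1$, $a_1=(2,1,\dots,1)^\top$, and $\log d\ll K\le d$. Under equal allocation, $\lambda^*=1/2$ and $\gamma(\lambda^*)\to1/8$. Least squares returns the sample means, so under any static allocation its rate is at most $1/(2(K-1))$.

The corollary also covers the model simulated by ASZ, in which all features are standard normal, the nonzero coefficients are equal, and the allocation is equal. Suppose that $s\ge2$, $\log K=o(\log d)$, and $2s\beta<1$, and condition on the relevant features. The spacing between the two largest means is $o(b)$ in probability. The components of the features orthogonal to $\theta_0$ are independent of the ranking, so $r/b\to0$ in probability. Hence $\gamma(\lambda^*)/\gamma^{\rm or}\to1$, and the LASSO attains the rate of an oracle that knows the support.

**The Geometric Rule.** Let $z^*(\lambda)$ be the vector $z$ of Section 2.3 at a minimizer of $J$ on $Z$. ASZ propose raising $\lambda$ if $z^*(\lambda)$ is parallel to $z^*(0)$ and lowering it otherwise. They expect this rule to remain valid for high-dimensional features.

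**Proposition 1** *In the setting of Corollary 1(i), take equal allocation and $d\ge K$, and fix $t\in(0,1)$. With high probability, no choice of $z^*(t\lambda^*)$ is parallel to any choice of $z^*(0)$, and $\gamma(t\lambda^*)=(t^2+o(1))\gamma(\lambda^*)$.*

The rule therefore lowers a parameter that is already too small.

## 5 CONCLUDING REMARKS

We have sharpened the decay rate of ASZ to an asymptotic equivalent in fixed dimension. We have also evaluated it in a growing-dimension model with normal noise and normal irrelevant features.

Several cases remain open. Theorem 1(ii) excludes lattice noise. Theorem 2 does not treat growing $s$, the regime $\log d\gg K$, or unequal allocations outside case (a). The parameter $\lambda^*$ depends on the unknown $b$ and $r$, and we give no guarantee for estimating it or for dynamic sampling.

## A PROOFS

### A.1 Proof of Lemma 1

Fix $k\ge2$, and let $c=c_k$ and $G(y)=\langle c,F(y)\rangle$. Since $G$ is piecewise affine, $\{G\ge0\}$ is a finite union of polyhedra. We show that it is the closure of its interior.

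Let $G(y)\ge0$ and $y_t=y+tc$. By (1), $G(y_t)$ is nondecreasing in $t$. If $G(y_t)>0$ for all $t>0$, then $y$ is a limit of interior points.

Otherwise $G(y_t)=0$ on some interval $[0,t_0]$ with $t_0>0$, and (1) gives $F(y_t)=F(y)$ there. Fix $t\in(0,t_0)$, and put $\tau=\min\{t,t_0-t\}$ and $h=F(y_t+\zeta)-F(y)$. Applying (1) to the points $y_t+\zeta$ and $y_{t\pm\tau}$ yields
$$\pm\tau\langle c,h\rangle\le\langle h,\zeta\rangle-|h|^2\le|\zeta|^2/4 .$$
Thus $G(y_t+\zeta)=O(|\zeta|^2)$. A piecewise affine function that vanishes at $y_t$ is positively homogeneous in $\zeta$ near that point, so $G$ vanishes near $y_t$. Again $y$ is a limit of interior points.

The lower-dimensional polyhedra can therefore be discarded. Take the union over $k$, and cut along all bounding hyperplanes to make the interiors disjoint. ∎

### A.2 Proof of Theorem 1

(i) By Cramér's theorem and independence, $\bar y$ satisfies the large deviations principle with good rate function $J$ (Dembo and Zeitouni 2009). The upper bound settles the case $\gamma=\infty$. The convex function $J$ is continuous in the interior of its domain, so in the other case Lemma 1 gives $\inf_{Z^\circ}J=\gamma$, and the two bounds match.

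For the last claim, $\varphi_k^*$ is finite in the interior of the convex hull of the noise support and infinite outside that hull. At a finite endpoint it equals minus the logarithm of the mass there. In the stated cases, the domain of $J$ is therefore open.

(ii) Here $\varphi_k'$ maps the domain of $\varphi_k$ onto the open domain of $\varphi_k^*$ (Barndorff-Nielsen 1978, Theorem 9.2). So $J$ is smooth and strictly convex on its domain. Boundaries of pieces have probability zero, and non-dominant pieces are exponentially negligible.

Fix a dominant piece $Z_i$, and drop the index from $\eta,Q,E,Q',\phi$. Tilt the noise of system $k$ exponentially with parameter $\eta_k/\alpha_k$, where $\eta_k$ is the $k$-th coordinate of $\eta$. Then $\bar y$ has mean $y^i$. If $f_T$ is the tilted density of $\sqrt T(\bar y-y^i)$, we have
$$\mathsf P(\bar y\in Z_i)=e^{-\gamma T}\int\mathbb I\{y^i+h/\sqrt T\in Z_i\}\,e^{-\sqrt T\eta^\top h}f_T(h)\,dh. \tag{7}$$

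Each tilted noise density is in $L^\nu$ for some $\nu>1$, because the original density is bounded and the tilt is interior to the domain of $\varphi_k$. By the Hausdorff–Young inequality, some convolution power is bounded. Gnedenko's local limit theorem states that the densities of the standardized sums then converge uniformly to the normal density (Petrov 1975, Chapter VII). Hence $f_T\to\phi$ uniformly.

We also need an envelope. Split a sum of $n$ centered tilted variables into halves $S'$ and $S''$. Both have densities of order $n^{-1/2}$, so the density of the sum at $x$ is at most
$$O(n^{-1/2})\big[\mathsf P(|S'|\ge|x|/2)+\mathsf P(|S''|\ge|x|/2)\big]=O\big(n^{-1/2}e^{-|x|/(2\sqrt n)}\big).$$
The last step holds because $\mathsf Ee^{|S'|/\sqrt n}$ and $\mathsf Ee^{|S''|/\sqrt n}$ are bounded for large $n$. Thus $f_T(h)\le C'e^{-\omega\|h\|_2}$ for large $T$, with constants $C',\omega>0$.

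Let $L=\operatorname{span}E$. Optimality of $y^i$ gives $\eta^\top h\ge0$ on $Q$, so $E=Q\cap L$ is a face of $Q$. Since $\gamma>0$, we have $\eta\ne0$ and $p_i\ge1$. Moreover, $\eta^\top h'>0$ on $Q'\setminus\{0\}$. The polyhedral cone $Q'$ has nonempty interior in $L^\perp$, so $0<C_i<\infty$.

Substitute $h=l+h'/\sqrt T$ with $l\in L$ and $h'\in Q'$. The integral in (7) becomes
$$T^{-p_i/2}\int_L\int_{Q'}\mathbb I\{y^i+l/\sqrt T+h'/T\in Z_i\}\,e^{-\eta^\top h'}f_T(l+h'/\sqrt T)\,dh'\,dl .$$
If $l\notin E$, the indicator is eventually zero. If $l$ is in the relative interior of $E$, the tangent cone of $Q$ at $l$ is $Q+L=L+Q'$, so the indicator is eventually one. By dominated convergence, the double integral tends to $C_i$. Summing over the dominant pieces finishes the proof. ∎

### A.3 Properties of the Random Features

Let Assumption 1 hold. Fix a minimizing index $k$ in (3), and write $c=c_k$. Set $\Pi^\perp=I-\Pi_U$. For $j>s$, let
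$$U_j=U+\mathbb Ra_j,\qquad m_j=(\Pi_Ua_j,\ |\Pi^\perp a_j|^2).$$
Identify $U$ isometrically with $\mathbb R^s$, and define the compact set
$$\mathcal R=\{(\mathbf g,\rho)\in U\times(0,\infty):|\mathbf g|^2+\psi(\rho)\le2\beta\}.$$
For every $k'\ge2$,
$$|\Pi_Uc_{k'}|^2=(x_{k',S}-x_{1,S})^\top\Sigma^{-1}(x_{k',S}-x_{1,S})=o(\log d). \tag{8}$$

**Lemma 2** *For every $\epsilon>0$ there is $\delta>0$ such that, with high probability:*

*(F1) Every $m_j$ is within $\epsilon$ of $\mathcal R$.*

*(F2) Every point of $\mathcal R$ is within $\epsilon$ of some $m_j$ for which $\langle c,a_j\rangle\ge\delta\sqrt{\log d}$ and $|\Pi_{U_j}a_i|\le\sqrt{2\beta}+\epsilon$ for all $i>s$ with $i\ne j$.*

*(F3) If $\beta>0$, then $\max_{j>s}\langle a_j,e\rangle\ge\sqrt{2\beta}-\epsilon$ for every unit vector $e$.*

*Proof.* Put $\bar\alpha=\max_k\alpha_k$. For a fixed unit vector $e$, the variable $\langle e,a_j\rangle$ is centered normal with variance at most $\bar\alpha$. In case (b), $\sqrt Ka_j$ is a standard normal vector for $\langle\cdot,\cdot\rangle$. In both cases, normal and chi-squared tail bounds give $\omega>0$ such that, for large $d$ and any fixed subspace $W$ of dimension at most $s+1$,
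$$\mathsf P(|\Pi_Wa_j|>\sqrt{2\beta}+\epsilon)\le d^{-1}e^{-\omega/\bar\alpha}. \tag{9}$$

(F1) In case (a), $\mathcal R=\{(0,1)\}$. Bernstein's inequality gives $\mathsf P(||a_j|^2-1|>\epsilon)\le2e^{-\omega'/\bar\alpha}$ for some $\omega'>0$. Together with (9), a union bound proves the claim.

In case (b), $m_j$ is distributed as $(N(0,I_s)/\sqrt K,\ \chi^2_{K-s}/K)$ with independent components. It satisfies the large deviations principle at speed $K$ with good rate function $(|\mathbf g|^2+\psi(\rho))/2$. The infimum of this function over points at distance at least $\epsilon$ from $\mathcal R$ exceeds $\beta$. A union bound applies again.

(F2) In case (a), call $j$ *eligible* if $\langle c,a_j\rangle\ge\sqrt{\log d}$. Since $\langle c,a_j\rangle\sim N(0,2)$, this has probability $\pi_d=d^{-1/4-o(1)}$. The condition on $m_j$ follows from (F1).

In case (b), compactness reduces the claim to finitely many points $(\mathbf g,\rho)$ with $|\mathbf g|^2+\psi(\rho)<2\beta$, each with tolerance $\epsilon/2$. Fix one such point. Let $G=\sqrt K\langle a_j,\Pi^\perp c\rangle/|\Pi^\perp c|$, and write $|\Pi^\perp a_j|^2=(G^2+H)/K$. Then $\Pi_Ua_j$, $G\sim N(0,1)$, and $H\sim\chi^2_{K-s-1}$ are independent.

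Call $j$ eligible if $(\Pi_Ua_j,H/K)$ is within $\epsilon/4$ of $(\mathbf g,\rho)$ and $0\le G-\delta\sqrt{\log d}\le1$. This has probability
$$\pi_d\ge d^{-(|\mathbf g|^2+\psi(\rho))/(2\beta)-\delta^2/2-o(1)}.$$
Choose $\delta$ so small that $d\pi_d\to\infty$ and $\delta^2\beta<\epsilon/4$. For eligible $j$ and large $d$, the point $m_j$ is then within $\epsilon/2$ of $(\mathbf g,\rho)$. By (8) and $|c|^2=2K$, we also have $\langle c,a_j\rangle\ge(\sqrt2\delta-o(1))\sqrt{\log d}$.

In both cases, Chebyshev's inequality shows that at least $d\pi_d/2$ indices are eligible with high probability. Given $a_j$, the last requirement of (F2) fails with probability at most $e^{-\omega/\bar\alpha}=o(1)$, by (9). The expected number of eligible indices that fail it is therefore $o(d\pi_d)$. By Markov's inequality, some eligible index passes with high probability.

(F3) We use the classical net argument for Gaussian polytopes (Gluskin 1989), and may assume $\epsilon<\sqrt{2\beta}$. By (F1), $\max_j|a_j|\le A$ with high probability, for a constant $A$. Take an $\epsilon/(2A)$-net of the unit sphere with $e^{O(K)}$ points. For each net point $e$, we have $\mathsf P(\langle a_j,e\rangle\ge\sqrt{2\beta}-\epsilon/2)\ge d^{-1+\omega''}$ for some $\omega''>0$. The probability that no $j$ achieves this is at most $\exp(-d^{\omega''}/2)$. Since $K=O(\log d)$, a union bound over the net completes the proof. ∎

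### A.4 Proof of Theorem 2

**Reductions.** A diagonal argument gives events of probability tending to one on which, for each fixed $\epsilon$, (F1)–(F3) hold for all large $d$. These events do not involve $\lambda$ or $T$. It therefore suffices to prove the bounds, with $o(1)$ in place of $\epsilon_d$, along an arbitrary sequence of such designs and admissible pairs $(\lambda,T)$. We may pass to subsequences.

Dividing all payoffs by $\lambda$ and renaming $T\lambda^2$ as $T$, we may assume that $\lambda=1$ and $T/\log d\to\infty$. The vector $\sqrt T(\bar y-\mu)$ is standard normal for $\langle\cdot,\cdot\rangle$. Write
$$\Gamma=\gamma^{\rm fd}\le\tfrac12,\qquad\ell=1+\sqrt{2\gamma^{\rm or}}.$$
By (3) and (8), $\mu_1-\mu_k=o(\ell\sqrt{\log d})$. By (2) and the eigenvalue assumption, $q(\cdot)$ is uniformly bounded. By (F1), $|a_j|$ is bounded and $|\Pi^\perp a_j|$ is bounded away from zero for $j>s$. Let $n_j=\Pi^\perp a_j/|\Pi^\perp a_j|$.

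**Step 1: an upper bound.** Define
$$V=\{y:|\langle a_j,y-F^S(y)\rangle|>1\text{ for some }j>s\}.$$
By (2), $F=F^S$ outside $V$.

Let $y\in V$, with violating index $j$, and put $w=\Pi_U(y-\mu)$. Since $F^S(y)=F^S(\mu+w)$, the residual $y-F^S(y)$ is the sum of $\Pi^\perp(y-\mu)$ and a vector in $U$ of length $q=q(\mu+w)$. Using (F1), we obtain, uniformly in $y$,
$$|\langle n_j,y-\mu\rangle|\ge\frac{(1-|\Pi_Ua_j|\,q)_+}{|\Pi^\perp a_j|}\ge\kappa_\beta(q)-o(1).$$
Thus $|\Pi_{U_j}(y-\mu)|^2\ge2\Gamma-o(1)$. A union bound over $j$ gives
$$|P_T-P_T^S|\le\mathsf P(\bar y\in V)\le d\,\mathsf P\big(\chi^2_{s+1}\ge T(2\Gamma-o(1))\big)\le e^{-T(\Gamma-o(1))}. \tag{10}$$
This proves (5).

**Step 2: a lower bound.** We show that
$$P_T\ge e^{-T(\Gamma+o(\ell^2))}. \tag{11}$$
For any Borel set $B=-B$, the Gaussian shift formula and $\cosh\ge1$ give
$$\mathsf P(\bar y\in y^*+B)\ge e^{-T|y^*-\mu|^2/2}\,\mathsf P(\bar y-\mu\in B). \tag{12}$$
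Fix $\epsilon\in(0,1)$. It suffices to construct $y^*$ and $B=-B$ such that, for large $d$,
$$y^*+B\subset Z,\qquad\mathsf P(\bar y-\mu\in B)\ge\tfrac12,\qquad|y^*-\mu|\le\sqrt{2\Gamma}+C_0\epsilon\ell, \tag{13}$$
where $C_0$ does not depend on $\epsilon$.

Let $w$ attain $\Gamma$, so that $|w|\le1$. Put $y^0=\mu+w$, $v^0=F^S(y^0)$, and $u=y^0-v^0$. Along a subsequence, $|u|\to q_\infty$ and $\ell\to\ell_\infty\in[1,\infty]$.

*Case A: $2\beta q_\infty^2<1$.* We first note that
$$2\beta q^2<1\quad\Longrightarrow\quad2\beta\big(q^2+\kappa_\beta(q)^2\big)<1. \tag{14}$$
This is trivial for $\beta=0$. For $\beta>0$, take $g=2\beta q$ and $\rho>1$ with $\psi(\rho)=2\beta(1-2\beta q^2)$. This pair is feasible, and $\rho>\psi(\rho)$. Hence
$$\kappa_\beta(q)^2\le\frac{(1-2\beta q^2)^2}{\rho}<\frac{1-2\beta q^2}{2\beta}.$$

Let $(g,\rho)$ attain $\kappa_\beta(q_\infty)$. Choose $\mathbf g\in U$ of length $g$ with $\langle\mathbf g,u\rangle=g|u|$. Apply (F2) to $(\mathbf g,\rho)$ with a tolerance $\epsilon_1$, obtaining an index $j$ and a constant $\delta>0$. Set
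$$\tau=\frac{1-\langle a_j,u\rangle}{|\Pi^\perp a_j|},\qquad u^*=u+\tau n_j,\qquad v^*=v^0+\epsilon\ell a_j,\qquad y^*=v^*+u^*.$$
We have $\tau=\kappa_\beta(q_\infty)+O(\epsilon_1)+o(1)$. By (14), we can fix $\epsilon_1$ so small that, for large $d$,
$$|\tau-\kappa_\beta(|u|)|\le\epsilon,\qquad(\sqrt{2\beta}+\epsilon_1)(|u^*|+\epsilon_1)+\epsilon_1<1. \tag{15}$$
Since $y^*-\mu=w+\tau n_j+\epsilon\ell a_j$, the last condition in (13) holds.

Also, $\langle a_j,u^*\rangle=1$, and $\langle a_i,u^*\rangle=\langle a_i,u\rangle$ for $i\in S$. By (2), the LASSO restricted to the features $S\cup\{j\}$ has fit $v^*$ at $y^*$.

Let $\epsilon_2=\min\{\epsilon_1,\epsilon|\Pi^\perp a_j|/2\}$, and define
$$B=\big\{\zeta:\ |\Pi_{U_j}\zeta|\le\epsilon_2,\ \ |\langle a_i,\zeta-\Pi_{U_j}\zeta\rangle|\le\epsilon_2\text{ for all }i\big\}.$$
A union bound and $T/\log d\to\infty$ give $\mathsf P(\bar y-\mu\in B)\to1$.

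Take $\zeta\in B$, and let $v$ be the fit restricted to $S\cup\{j\}$ at $y^*+\zeta$. It depends on $\zeta$ only through $\Pi_{U_j}\zeta$. By the Lipschitz property, $|v-v^*|\le\epsilon_2$, and the residual equals $u^*+h+(\zeta-\Pi_{U_j}\zeta)$ with $h\in U_j$ and $|h|\le\epsilon_2$. By (F2) and (15), the inner product of this residual with every remaining feature is less than one in absolute value. So (2) gives $v=F(y^*+\zeta)$.

Write $v=v'+ta_j$ with $v'\in U$. Projecting $v-v^*$ onto $n_j$ gives $|t-\epsilon\ell|\le\epsilon/2$, so $t\ge\epsilon\ell/2$. It follows that $|v'-v^0|=O(1)$, and hence $|v'-\mu|=O(1)$. By (8),
$$\langle c,v\rangle\ge-(\mu_1-\mu_k)-O(|\Pi_Uc|)+\tfrac12\epsilon\ell\delta\sqrt{\log d}>0$$
for large $d$. Thus $y^*+B\subset Z$.

*Case B: $2\beta q_\infty^2\ge1$.* Now $\beta>0$, so the allocation is equal and $K\asymp\log d$. Put $R=(2\beta)^{-1/2}\le q_\infty$. By (2) and (F3),
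$$\sup_y|y-F(y)|\le R+o(1). \tag{16}$$

Let $u^0=y^0-F(y^0)$. We claim that $|\Pi_Uu^0|\ge R-o(1)$. Let $\hat\theta$ be a LASSO solution at $y^0$. If it is supported in $S$, then $u^0=u$ and the claim holds.

Otherwise, put $\xi=\sum_{j>s}\hat\theta_ja_j$. Since $y^0\in U$, we have $\Pi^\perp u^0=-\Pi^\perp\xi$. By (2),
$$\sum_{j>s}|\hat\theta_j|=\langle\xi,u^0\rangle=\langle\xi,\Pi_Uu^0\rangle-|\Pi^\perp\xi|^2\le\sum_{j>s}|\hat\theta_j|\cdot\max_{j>s}|\Pi_Ua_j|\cdot|\Pi_Uu^0| .$$
By (F1), the maximum is at most $1/R+o(1)$, which proves the claim.

Together with (16), the claim shows that $|u^0|\to R$ and $|\Pi^\perp u^0|\to0$. Let $\hat c=c/|c|$. By (8) and $|c|^2=2K$, we have $|\Pi_U\hat c|\to0$. Therefore $\langle\hat c,u^0\rangle\to0$ and $\langle\hat c,y^0\rangle=o(\ell)$.

Set $t=\epsilon\ell$ and $y^*=y^0+t\hat c$. Let $B$ be the centered ball of a small fixed radius $\epsilon_2<\epsilon/2$. The last two conditions in (13) hold because $|w|\le\sqrt{2\Gamma}$ and $K=o(T)$.

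Suppose that some $y\in y^*+B$ is not in $Z$, and let $u'=y-F(y)$. Then $\langle\hat c,F(y)\rangle<0$, so
$$\langle\hat c,u'\rangle\ge t-\epsilon_2-o(\ell).$$
If $\ell_\infty=\infty$, this contradicts (16). If $\ell_\infty<\infty$, put $h=u'-u^0$. Then $\langle\hat c,h\rangle\ge t-\epsilon_2-o(1)$, while $|h|\le t+\epsilon_2$ by the Lipschitz property. Expanding the square gives $|h-t\hat c|^2\le4t\epsilon_2+\epsilon_2^2+o(1)$. Hence
$$|u'|\ge\sqrt{R^2+t^2}-\sqrt{4t\epsilon_2+\epsilon_2^2}-o(1).$$
For $\epsilon_2$ small enough in terms of $R$ and $\epsilon\ell_\infty$, this again contradicts (16). So (13) holds in both cases, and (11) follows.

**Step 3: combining the bounds.** Let $D=-T^{-1}\log P_T^S$. By (10), $-T^{-1}\log P_T\ge\min\{D,\Gamma\}-o(1)$. By (11), $-T^{-1}\log P_T\le\Gamma+o(\ell^2)$.

If $P_T^S\ge2\mathsf P(\bar y\in V)$, then $P_T\ge P_T^S/2$, so we also have $-T^{-1}\log P_T\le D+o(1)$. Otherwise (10) gives $D\ge\Gamma-o(1)$. In either case (4) follows after undoing the scaling.

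Finally, let $T\to\infty$ for a fixed design and apply Theorem 1(i) to obtain the formula for $\gamma(\lambda)$. ∎

### A.5 Proof of Corollary 1

Write $\Pi_Uy=\sum_{i\le s}(\theta_{0,i}+\xi_i)a_i$. For $y=\bar y$, we have $\xi\sim N(0,\Sigma^{-1}/T)$. By (2), the restricted solution satisfies $\hat\theta+\lambda\Sigma^{-1}\sigma=\theta_{0,S}+\xi$ for some $\sigma\in\partial\|\hat\theta\|_1$. Equivalently,
$$\hat\theta=\operatorname{soft}_\lambda(\theta_{0,S}+\xi+\xi'),\qquad\xi'=\lambda(I-\Sigma^{-1})\sigma, \tag{17}$$
where $\operatorname{soft}_\lambda$ is coordinatewise soft thresholding. Uniformly in $\xi$, we have $\|\xi'\|_2=o(\lambda)$.

The coefficient vectors that cause a false selection form a cone $\mathcal K$, the union of the half-spaces $\{\theta:(x_{k,S}-x_{1,S})^\top\theta\ge0\}$. The point $\operatorname{soft}_\lambda(\theta_{0,S})=(1-\lambda/b)_+\theta_{0,S}$ is at Euclidean distance $r_\lambda=(1-\lambda/b)_+r$ from $\mathcal K$. Since soft thresholding is 1-Lipschitz,
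$$F^S(y)\in Y_{\rm FS}\quad\Longrightarrow\quad\|\xi\|_2\ge r_\lambda-o(\lambda). \tag{18}$$

Conversely, let $\xi^*$ be a shortest displacement from that point into $\mathcal K$, ending in the half-space $\{\nu^\top\theta\ge0\}$. Since $r_\lambda\le(b-\lambda)_+$, we have
$$\operatorname{soft}_\lambda(\theta_{0,S}+\xi^*)=\operatorname{soft}_\lambda(\theta_{0,S})+\xi^* .$$
Soft thresholding is monotone in each coordinate. So for fixed $\epsilon>0$ and large $d$, every $\xi$ in the cube of half-width $\epsilon\lambda$ centered at $\xi^*+2\epsilon\lambda\operatorname{sgn}\nu$ causes a false selection by $F^S$.

Apply a chi-squared tail bound to (18) and the shift inequality (12) to this cube. Since $T\lambda^2\to\infty$, we get
$$\sqrt{-2T^{-1}\log P_T^S}=r_\lambda+o(\lambda+r).$$

Next, $q^2=\sigma^\top\Sigma^{-1}\sigma\le s+o(1)$ everywhere on $U$. If $\lambda\le b$ and $\xi=0$, then (17) gives $|\sigma_i|\to1$ for every $i$, so $q(\mu)^2\to s$. As $\kappa_\beta$ is continuous and nonincreasing, $\gamma^{\rm fd}=\lambda^2(\kappa^2/2+o(1))$ for $\lambda\le b$. For $\lambda>b$ we have $r_\lambda=0$, and the value of $\gamma^{\rm fd}$ is immaterial. Since $\gamma^{\rm or}=(1+o(1))r^2/2$, formula (6) follows from (4).

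If $\kappa>0$, the two terms of the minimum in (6) cross at $\lambda^*$, which is of order $r$. If $\kappa=0$, the minimum is identically zero. For $\lambda\ge\max_j|\langle a_j,\mu\rangle|$, we have $F(\mu)=0\in Y_{\rm FS}$ and hence $\gamma(\lambda)=0$. By (F1), this maximum is $O(b)$. On the remaining range of $\lambda$, the error in (6) is uniformly $o(b)$, which proves (i) and (ii). ∎

### A.6 Proof of Proposition 1

Put $\lambda=t\lambda^*$. Then $\lambda$ is of order $r$, and $r_\lambda\ge\kappa\lambda$. So (6) gives $\sqrt{2\gamma(\lambda)}=(\kappa+o(1))\lambda$, which proves the claim about the rates.

Almost surely $X$ has full column rank, so $z$ is an injective linear function of $y-\mu$. With no regularization $F$ is the identity, and every minimizer of $J$ on $Z$ has $y-\mu$ parallel to some $c_k$.

Suppose that $y=\mu+\zeta$ is a minimizer at $\lambda$, with $\zeta$ parallel to some $c_k$. Then $|\zeta|=(\kappa+o(1))\lambda$. By (8), $|\Pi_U\zeta|=o(\lambda)$, so (18) shows that $F^S(y)\notin Y_{\rm FS}$.

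The residual $y-F^S(y)$ lies in $U+\mathbb Rc_k$ and has squared length at most $\lambda^2(s+\kappa^2+o(1))$. By (9) and a union bound over $j$ and $k$, with high probability every irrelevant feature has a projection of length at most $\sqrt{2\beta}+o(1)$ on each such subspace. By (14) with $q=\sqrt s$, we then have $|\langle a_j,y-F^S(y)\rangle|<\lambda$ for all $j>s$. Hence $F(y)=F^S(y)\notin Y_{\rm FS}$, contradicting $y\in Z$. ∎
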